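# On the Trade-off Between Samples and Controller Memory in Learning to Stabilize Pairs of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. [1] constructed pairs of $n$-dimensional single-input systems, with unstable eigenvalue $r>1$ and coupling $v<(r-1)/2$, for which learning a static stabilizing gain takes $\Omega\big((\frac{r-1}{2v})^{2n}\big)$ samples. We determine how far this bound can be improved. For every $0<v<r$, under the same input power constraint, the hardest pair in their family takes $\Theta((r/v)^{2n})$ samples. We find the exact leading constant, which involves the elliptic modular function.

We then let the learner return a linear time-invariant controller with $d$ states. When $d\to\infty$ and $d=o(n)$, the sample complexity of the hardest pair falls by the factor $\exp\big((\frac{4\pi r}{r^2-1}+o(1))d\big)$. Memory of order $n$ is necessary and sufficient to make it polynomial. After one entry of the state matrix is changed, it becomes $\Theta\big(1+(r/v)^{2n}/(d+1)^2\big)$ for all $n$ and $d$. Every pair in this modified family can be co-stabilized, yet the hardest ones require exponentially many samples or exponentially many controller states.

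## I. INTRODUCTION

Many guarantees in learning-based control start from a stabilizing controller, so it matters how much data is needed to find one. Tsiamis et al. [2] showed that this amount can be exponential in the state dimension when the noise is degenerate. Zeng et al. [1] reached the same conclusion for non-degenerate noise. Their example is a pair of systems that are exponentially close but have no common static stabilizing gain. Their proof uses a necessary condition for co-stabilizability, so it gives only a lower bound.

Zeng, Ozay, and Sznaier [3] later proved that a dynamic controller does co-stabilize the pair of [1], whereas no linear time-invariant (LTI) controller co-stabilizes the pair of [2]. Their argument does not bound the memory required. Their experiments in dimensions up to five suggest that a fixed memory is not enough, and they leave open how memory affects the co-stabilization gap and the sample complexity.

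We study these questions for the family of [1] and for a modification of it. Our contributions are the following.

- For static gains, we find the sample complexity of the hardest pair in the family of [1] up to a factor $1+o(1)$. The base of the exponential improves from $\frac{r-1}{2v}$ to $\frac rv$, and hardness holds exactly when $v<r$.
- For LTI controllers with memory $d$, we prove a lower bound for all $n$ and $d$. Its exponential rate in $d$ is sharp when $d\to\infty$ and $d=o(n)$.
- We estimate the least co-stabilizing memory from both sides, with constants independent of the stable modes. This applies to any two stabilizable single-input systems that share a state matrix without unit-modulus eigenvalues and whose input vectors differ within the unstable subspace.
- We use that estimate to construct co-stabilizable pairs that stay exponentially hard for all controllers of polynomial memory.

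Whether two plants have a common stabilizer of *some* order is decided by the classical parity interlacing condition [4], [5]. Logarithms and powers of stable functions are standard tools for constructing one [5], [6], and the order needed is not bounded in terms of the plant order [7]. However, a degree count bounds only the closed-loop order $n+d$, in which plant states and controller states count equally. Our lower bounds separate the two. The ratio of the two closed-loop characteristic polynomials equals one at only about $d$ points outside the unit circle, however many stable modes there are. We can therefore apply theorems on omitted values, which also appear in the simultaneous stabilization of three plants [8], [9].

**Notation:** Vectors and matrices are in boldface, $\mathbf e_j$ is the $j$-th coordinate vector, and $\operatorname{adj}$ is the adjugate. The open unit disc is $\mathbb D$. A polynomial is *stable* if its roots lie in $\mathbb D$, and a matrix is stable if its characteristic polynomial is. For a polynomial $\phi$, $\|\phi\|_1$ is the sum of the absolute values of its coefficients. Logarithms are natural.

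## II. Problem Setup and Preliminary Notions

We study fully observed systems $(\mathbf A,\mathbf B)$ with a scalar input,

$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf Bu_t+\mathbf w_t,\qquad \mathbf x_0=\mathbf 0, \tag{1}$$

where the $\mathbf w_t\sim\mathcal N(\mathbf 0,\sigma_w^2\mathbf I_n)$ are independent and $\sigma_w>0$. Following [3], a *controller with memory $d$* is a real LTI system

$$\boldsymbol\xi_{t+1}=\mathbf F\boldsymbol\xi_t+\mathbf G\mathbf x_t,\qquad u_t=\mathbf H\boldsymbol\xi_t+\mathbf K\mathbf x_t,\qquad \boldsymbol\xi_t\in\mathbb R^d. \tag{2}$$

It *stabilizes* $(\mathbf A,\mathbf B)$ if the closed-loop matrix is stable. Static gains have $d=0$. Memory can always be increased by adding unused states.

**Definition 1 (Co-stabilizability).** Two systems are *co-stabilizable with memory $d$* if one controller (2) stabilizes both.

**Definition 2 (Learning algorithm).** An algorithm with $N$ samples and memory $d$ chooses $u_0,\dots,u_{N-1}$, each as a possibly random function of the trajectory so far. It then returns a controller (2).

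Only the returned controller is limited in memory. Exploration obeys the power constraint of [1].

**Assumption 1.** For every system in the class considered and every $t<N$, $\mathbb E[u_t^2]\le\sigma_u^2$, where $\sigma_u>0$.

**Definition 3 (Sample complexity).** For a class $\mathcal C$ and $0<\delta<1/2$, $N_d(\mathcal C,\delta)$ is the least $N\ge0$ for which some algorithm with memory $d$ satisfies Assumption 1 and stabilizes each system in $\mathcal C$ with probability at least $1-\delta$.

The family of [1] is

$$\mathbf A=\begin{bmatrix}r&v&&\\&0&\ddots&\\&&\ddots&v\\&&&0\end{bmatrix},\qquad \mathbf B(b)=b\,\mathbf e_1+v\,\mathbf e_n, \tag{3}$$

with $n\ge2$, $r>1$, and $b\ge0$. We allow any $0<v<r$. For $m>0$, let $\mathcal P_m$ be the pair with $b=0$ and $b=m$, and set

$$N_{n,d}(\delta)=\sup_{m>0}N_d(\mathcal P_m,\delta).$$

This is the best lower bound that these pairs can give. Theorem 1 of [1] shows that, for $v<(r-1)/2$,

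$$N_{n,0}(\delta)\ge\frac{\sigma_w^2}{2\sigma_u^2}\Big(\frac{r-1}{2v}\Big)^{2n}\log\frac1{3\delta}. \tag{4}$$

**Problem 1.** What is the true size of $N_{n,0}(\delta)$, and how fast does $N_{n,d}(\delta)$ decrease with $d$?

The relevant scale for $m$ is visible in the unstable mode $y=\sum_{j=1}^n(v/r)^{j-1}x^{(j)}$. Without noise,

$$y_{t+1}=ry_t+(\epsilon_n+b)u_t,\qquad \epsilon_n:=\frac{v^n}{r^{n-1}}. \tag{5}$$

The coordinates $x^{(2)},\dots,x^{(n)}$ form a nilpotent system that does not depend on $b$. In particular, every system in (3) is stabilizable. As noted in [1], controllability would fail at $b=-\epsilon_n$. Because $b\ge0$, the input always acts on $y$ with the same sign, so the sign obstruction behind the pair of [2] is absent.

## III. Sharp Bounds for Hard to Learn to Stabilize Pairs

### A. The original family

Define

$$\Lambda(\zeta)=\prod_{j=1}^\infty\Big(\frac{1+\zeta^{2j-1}}{1-\zeta^{2j-1}}\Big)^8,\qquad a_r=\log\frac{r+1}{r-1},\qquad c_r=\frac{2\pi r}{r^2-1}.$$

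The function $\Lambda$ is a form of the elliptic modular function. Our first proposition describes the co-stabilization gap.

**Proposition 1.** *There are numbers $\Gamma_{n,d}\in(1,\infty)$, depending only on $n,d,r$, such that $\mathcal P_m$ is co-stabilizable with memory $d$ if and only if*

$$m<\epsilon_n(\Gamma_{n,d}-1).$$

*They have the following properties.*

1. *$\Gamma_{n,0}$ is nondecreasing in $n$ and converges to $\Lambda(1/r)$.*
2. *$a_r(d+1)\le\log\Gamma_{n,d}\le a_r(n+d)$.*
3. *For each $\eta\in(0,c_r)$ there is $C=C(r,\eta)$ such that*
$$\log\Gamma_{n,d}\le(c_r+\eta)d+C\quad\text{for all }n,d,$$
$$\log\Gamma_{n,d}\ge(c_r-\eta)d-\log3\quad\text{if }n\ge C(d+1).$$

The proof is in Appendix A. It reduces co-stabilization to an extremal problem for holomorphic functions that omit zero and rarely take the value one.

Next we convert the gap into a sample complexity. Let

$$S_\delta=\frac{2\sigma_w^2}{\sigma_u^2}(1-2\delta)\log\frac{1-\delta}{\delta}.$$

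**Proposition 2.** *For every $\delta\in(0,1/2)$ and $\eta>0$ there is $T=T(\delta,\eta)$ with the following property. Let $\mathcal P=\{(\mathbf A,\mathbf B_1),(\mathbf A,\mathbf B_2)\}$ be any two stabilizable single-input systems that are not co-stabilizable with memory $d$, and let $m=\|\mathbf B_2-\mathbf B_1\|_2$. Then*

$$\frac{S_\delta}{m^2}\le N_d(\mathcal P,\delta)\le(1+\eta)\frac{S_\delta}{m^2}+T.$$

The lower bound is the argument of [1]. The upper bound uses Wald's sequential test [10] and shows that this argument is asymptotically tight. Both are proved in Appendix B.

The two propositions give our main result on the family (3).

**Theorem 1.** *Let $r>1$, $0<v<r$, and $0<\delta<1/2$.*

*(i) For every $n\ge2$,*

$$N_{n,0}(\delta)\ge\frac{S_\delta}{r^2(\Lambda(1/r)-1)^2}\Big(\frac rv\Big)^{2n}, \tag{6}$$

*and the ratio of the two sides tends to one as $n\to\infty$.*

*(ii) For each $\eta\in(0,c_r)$ there is $C$, depending only on $r,\eta,\delta,\sigma_w/\sigma_u$, such that*

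$$N_{n,d}(\delta)\ge C^{-1}\Big(\frac rv\Big)^{2n}e^{-2(c_r+\eta)d}\quad\text{for all }n,d, \tag{7}$$

$$N_{n,d}(\delta)\le C+C\Big(\frac rv\Big)^{2n}e^{-2(c_r-\eta)d}\quad\text{if }n\ge C(d+1). \tag{8}$$

*With $a_r$ in place of $c_r-\eta$, the bound (8) holds for all $n,d$.*

The proof is in Appendix C. When $d\to\infty$ and $d=o(n)$, the theorem gives

$$\log N_{n,d}(\delta)=2n\log\frac rv-\Big(\frac{4\pi r}{r^2-1}+o(1)\Big)d.$$

Sublinear memory therefore leaves the exponential rate in $n$ unchanged, which confirms the behavior suggested by the experiments of [3]. By (7), polynomial sample complexity requires $d\ge(1-o(1))\,n\log(r/v)/c_r$. Conversely, $d\ge n\log(r/v)/a_r$ makes $N_{n,d}(\delta)$ bounded.

Whenever the right side of (6) or (7) exceeds $S_\delta$, the pair used in the proof has $m<1$. The hard pairs thus satisfy the uniform norm bound assumed in [1].

**Remark 1.** These results concern pairs, as do those of [1]. An LTI controller that stabilizes the whole interval $b\in[0,m]$ is subject to the classical gain margin limit [11], whatever its memory.

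### B. Pairs that require exponential memory

To find harder examples, we estimate the memory needed by a more general pair.

**Assumption 2.** The matrix $\mathbf A$ has $\kappa\ge1$ eigenvalues outside the unit circle, counted with multiplicity, and none on it. The single-input systems $(\mathbf A,\mathbf B_1)$ and $(\mathbf A,\mathbf B_2)$ are stabilizable. The difference $\mathbf B_2-\mathbf B_1$ is a nonzero vector in the unstable invariant subspace of $\mathbf A$.

In suitable real coordinates, $\mathbf A=\operatorname{diag}(\mathbf A_u,\mathbf A_s)$ and $\mathbf B_i=(\mathbf g_i,\mathbf g_s)$, where $\mathbf A_u$ carries the $\kappa$ unstable eigenvalues. Let $\chi_u$ be the characteristic polynomial of $\mathbf A_u$. With $\inf\emptyset=\infty$, define

$$L=\inf\big\{\|\phi\|_1:\ \phi\in\mathbb R[z],\ \deg\phi<\kappa,\ e^{\phi(\mathbf A_u)}\mathbf g_1=\mathbf g_2\big\}. \tag{9}$$

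For $\kappa=1$, this is $|\log(g_2/g_1)|$ if $g_1g_2>0$, and $\infty$ otherwise.

**Theorem 2.** *Under Assumption 2, let $d^\star$ be the least memory with which the two systems are co-stabilizable. Then $d^\star$ is finite if and only if $L$ is, and*

$$C^{-1}L-\kappa\le d^\star\le CL,$$

*where $C$ depends only on $\chi_u$.*

The proof is in Appendix D. The constant does not depend on $n$ or $\mathbf A_s$, so adding stable plant states cannot replace a growing controller memory.

In (3), $L=\log(1+m/\epsilon_n)$, which explains why linear memory suffices. The logarithm of a unipotent $2\times2$ matrix, by contrast, is as large as its off-diagonal entry. This suggests making the unstable eigenvalue double.

**Theorem 3.** *Let $r>1$, $0<v<r$, and $0<\delta<1/2$. Change the $(2,2)$ entry of $\mathbf A$ in (3) from $0$ to $r$, and define $\mathcal P'_m$ and $N'_{n,d}(\delta)$ as before. Every pair $\mathcal P'_m$ is co-stabilizable with some finite memory. Moreover, for all $n\ge2$ and $d\ge0$,*

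$$C^{-1}\Big(1+\frac{(r/v)^{2n}}{(d+1)^2}\Big)\le N'_{n,d}(\delta)\le C\Big(1+\frac{(r/v)^{2n}}{(d+1)^2}\Big),$$

*where $C$ depends only on $r,\delta,\sigma_w/\sigma_u$.*

The proof is in Appendix E. It shows in particular that, for the single pair with $m=(v/r)^{n/2}$, every successful algorithm uses $\Omega((r/v)^n)$ samples or memory $\Omega((r/v)^{n/2})$.

## IV. Comparison with Two Standard Designs

Certainty equivalent control and a linear matrix inequality (LMI) were examined numerically in [1]. Equation (5) lets us analyze a design of each kind in closed form.

### A. Certainty Equivalent Control

Let $b\ge0$ in (3) be unknown, and allow any $v>0$. Apply $u_t=\sigma_u$ for $N$ steps. The least squares estimate of $b$ has error $\mathcal N(0,\sigma_w^2/(N\sigma_u^2))$, and its projection $\hat b$ onto $[0,\infty)$ is at least as accurate.

Under the feedback $u=-ry/(\epsilon_n+\hat b)$, the only possibly nonzero closed-loop eigenvalue is $r(\hat b-b)/(\epsilon_n+\hat b)$. The loop is therefore stable if $|\hat b-b|<\epsilon_n/r=(v/r)^n$. By the Gaussian tail bound, any

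$$N\ge\frac{2\sigma_w^2}{\sigma_u^2}\Big(\frac rv\Big)^{2n}\log\frac2\delta$$

suffices for the entire family. Hence no subclass of (3) has a larger exponential rate than (6), and exponential hardness disappears for $v\ge r$.

### B. Co-stabilization with a Common Lyapunov Function

The LMI of [1] asks for a gain and a quadratic Lyapunov function common to both systems in $\mathcal P_m$. It is feasible if and only if

$$m<\frac{2\epsilon_n}{r-1}. \tag{10}$$

To see this, put $\mu=rm/(2\epsilon_n+m)$, so that (10) means $\mu<1$. From the same state and input, the two possible next values of $y$ satisfy

$$(\epsilon_n+m)y^+_1-\epsilon_ny^+_2=mry.$$

One of them has modulus at least $\mu|y|$. A common Lyapunov function forces convergence under arbitrary switching, so it requires $\mu<1$.

Conversely, $u=-2ry/(2\epsilon_n+m)$ gives $|y^+|=\mu|y|$ in both systems. If $\mu<1$, adding to $y^2$ a small multiple of a quadratic Lyapunov function of the nilpotent subsystem gives a common Lyapunov function.

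For the value $r=3.2$ used in [1], the formulas give the following thresholds.

| Criterion | Threshold for $m/\epsilon_n$ |
|---|---|
| Common Lyapunov function, any $n$ | $\approx0.91$ |
| Best static gain, $n\to\infty$ | $\Lambda(1/r)-1\approx302$ |
| Upper bound from [1] | $\approx0.31\cdot2.91^n$ |

With $v=1.01$, the static sample complexity grows asymptotically by a factor of about $10.0$ per dimension, compared with about $1.19$ in (4).

## V. Conclusion and Future Work

We determined the asymptotic sample complexity of the hardest pair in the family of [1] and the exact rate at which sublinear controller memory reduces it. We also showed that a double unstable eigenvalue raises the memory needed for polynomial sample complexity from linear to exponential.

When $d$ is proportional to $n$, Proposition 1 determines $\log\Gamma_{n,d}$ only up to a factor depending on $r$. The exact exponent in that range remains open, as does an extension of Theorem 2 to several inputs.

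## Appendix

### A. Proof of Proposition 1

We begin with a standard description of the closed loop.

**Lemma 1.** *A controller (2) determines a real monic polynomial $D$ of degree $d$ and a row $\mathbf M=(M_1,\dots,M_n)$ of real polynomials of degree at most $d$, such that the closed-loop characteristic polynomial of any $(\mathbf A,\mathbf B)$ is*

$$\Delta(z)=D(z)\det(z\mathbf I-\mathbf A)-\mathbf M(z)\operatorname{adj}(z\mathbf I-\mathbf A)\mathbf B. \tag{11}$$

*Every such $(D,\mathbf M)$ comes from a controller with memory $d$.*

*Proof.* Take $D=\det(z\mathbf I-\mathbf F)$ and $\mathbf M=D\,(\mathbf K+\mathbf H(z\mathbf I-\mathbf F)^{-1}\mathbf G)$. A Schur complement gives $\Delta=D\det(z\mathbf I-\mathbf A-\mathbf B\mathbf M/D)$, and the rank-one determinant formula gives (11). Conversely, the observer canonical form realizes the single-output transfer function $\mathbf M/D$ with $d$ states and $\det(z\mathbf I-\mathbf F)=D$. ∎

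Call a pair $(p,q)$ of real polynomials *admissible* if both have degree at most $n+d$, neither vanishes on $\overline{\mathbb D}$, and

$$p(0)=q(0)=1,\qquad\deg(q-p)\le d+1.$$

**Lemma 2.** *The pair $\mathcal P_m$ is co-stabilizable with memory $d$ if and only if some admissible $(p,q)$ satisfies $q(1/r)/p(1/r)=1+m/\epsilon_n$.*

*Proof.* For (3), the vector $\operatorname{adj}(z\mathbf I-\mathbf A)\mathbf B(b)$ has first entry $v^n+bz^{n-1}$. Its $j$-th entry, for $j\ge2$, is $v^{n-j+1}(z-r)z^{j-2}$. Thus (11) becomes

$$\Delta_b=(z-r)E-(v^n+bz^{n-1})M_1,\qquad E=z^{n-1}D-\sum_{j=2}^nv^{n-j+1}z^{j-2}M_j. \tag{12}$$

It follows that

$$\Delta_m-\Delta_0=-mz^{n-1}M_1,\qquad\Delta_m(r)=(1+m/\epsilon_n)\Delta_0(r).$$

If both polynomials are stable, then $p(\zeta)=\zeta^{n+d}\Delta_0(1/\zeta)$ and $q(\zeta)=\zeta^{n+d}\Delta_m(1/\zeta)$ are admissible and have the required ratio.

Conversely, given such $(p,q)$, define stable monic polynomials $\Delta_0,\Delta_m$ by the same formulas. Then $M_1=(\Delta_0-\Delta_m)/(mz^{n-1})$ is a polynomial of degree at most $d$, and $v^nM_1(r)=-\Delta_0(r)$. Hence $E=(\Delta_0+v^nM_1)/(z-r)$ is a monic polynomial of degree $n+d-1$. Dividing $E$ by $z^{n-1}$ gives a monic $D$ and constants $M_2,\dots,M_n$ satisfying (12). Lemma 1 supplies the controller. ∎

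For static gains we use the following classical theorem.

**Lemma 3 (Hurwitz [12], Nehari [13]).** *The function $\Lambda(\zeta)=1+16\zeta+\cdots$ is holomorphic and zero-free on $\mathbb D$, and it equals one only at the origin. Every zero-free holomorphic $f$ on $\mathbb D$ with $f^{-1}(1)=\{0\}$ has the form $\Lambda\circ\omega$, where $\omega$ is holomorphic and $|\omega(\zeta)|\le|\zeta|$.*

The theorem is usually stated for $1-f$ and the modular function

$$J(\zeta)=16\zeta\prod_{j\ge1}\Big(\frac{1+\zeta^{2j}}{1+\zeta^{2j-1}}\Big)^8.$$

The two forms agree by Jacobi's identity $\Lambda(\zeta)=1-J(-\zeta)$.

For dynamic controllers, let $\mathcal H_k$ be the set of holomorphic $h$ on $\mathbb D$ that have real Taylor coefficients, satisfy $h(0)=0$, and take at most $k$ distinct values in $2\pi i\mathbb Z$. Part (a) of the next lemma is a direct consequence of Schottky's theorem. Part (b) gives the constant $c_r$.

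**Lemma 4.** *(a) For each $\tau\in(0,1)$ there is $C_\tau$ such that $|h(\zeta)|\le C_\tau k$ for all $k\ge1$, $h\in\mathcal H_k$, and $|\zeta|\le\tau$.*

*(b) For $0<x<1$,*

$$\limsup_{k\to\infty}\ \frac1k\sup_{h\in\mathcal H_k}h(x)\le\frac{2\pi x}{1-x^2}.$$

*Proof.* (a) Since $h$ takes the value $0$, it omits $2\pi ij$ for some $1\le j\le k$. By conjugation it also omits $-2\pi ij$. So $h/(2\pi ij)$ vanishes at the origin and omits $\pm1$. By Schottky's theorem [14, Ch. XII], such functions are uniformly bounded on $|\zeta|\le\tau$.

(b) Choose $h_k\in\mathcal H_k$ along a subsequence on which $h_k(x)/k$ tends to the limit superior. By (a), we may assume that $h_k/k$ converges locally uniformly to a function $h_\infty$. Put $X=h_\infty(x)$. We may assume $X>0$, so that $h_\infty$ is not constant.

Consider the open set

$$U=\{t\in\mathbb R:it\in h_\infty(\mathbb D)\},$$

which contains $0$. We claim that its Lebesgue measure is at most $2\pi$.

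Let $I\subset U$ be a finite union of disjoint compact intervals. Then $iI$ lies in the range of $h_k/k$ for all large $k$. Otherwise, omitted points would accumulate at a point of $iI$, and Hurwitz's theorem on limits of zero-free functions would make $h_\infty$ omit that point. Now $I$ contains $k|I|/(2\pi)-O(1)$ points of $(2\pi/k)\mathbb Z$. This number is at most $k$ because $h_k\in\mathcal H_k$. Thus $|I|\le2\pi$, which proves the claim.

Define

$$V(z)=\int_{\mathbb R\setminus U}\operatorname{Re}\frac1{z-it}\,dt.$$

This function is harmonic off the closed set $i(\mathbb R\setminus U)$, and hence on $h_\infty(\mathbb D)$. It satisfies $|V|\le\pi$ and $V(0)=0$. The harmonic Schwarz lemma [15, Ch. 6] says that a harmonic function $\mathbb D\to[-1,1]$ vanishing at the origin is at most $\frac4\pi\arctan x$ at $x$. Applied to $V\circ h_\infty/\pi$, it gives $V(X)\le4\arctan x$.

On the other hand, $X/(X^2+t^2)$ decreases in $|t|$ and $|U|\le2\pi$. Therefore

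$$V(X)\ge\pi-\int_{-\pi}^{\pi}\frac{X\,dt}{X^2+t^2}=2\arctan\frac X\pi.$$

Combining the two bounds gives $X\le\pi\tan(2\arctan x)=2\pi x/(1-x^2)$. ∎

The last lemma shows that this growth is attained by polynomials of degree $O(d+1)$.

**Lemma 5.** *For each $\tau\in(0,1)$ there is $C$ such that, whenever $n\ge C(d+1)$, some admissible pair satisfies*

$$\log\frac{q(1/r)}{p(1/r)}\ge\frac{2\pi d\,\tau^2/r}{1-\tau^4/r^2}-\log3.$$

*Proof.* Let $k$ be the odd number in $\{d,d+1\}$. The function

$$h(\zeta)=\frac{2\pi k\zeta}{1-\zeta^2}$$

maps $\mathbb D$ conformally onto $\mathbb C\setminus\{it:t\in\mathbb R,\ |t|\ge\pi k\}$. Hence $e^h-1$ has exactly $k$ zeros $\zeta_1=0,\zeta_2,\dots,\zeta_k$ in $\mathbb D$. They are simple and closed under conjugation. Put

$$s(\zeta)=\prod_{j=1}^k(\zeta-\zeta_j),\qquad g=\frac{e^h-1}{s}.$$

Then $g$ is holomorphic and zero-free on $\mathbb D$ and has real coefficients. Also, $|g(0)|=2\pi k/\prod_{j\ge2}|\zeta_j|\ge1$.

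We first bound $g$. Fix $\tau<\tau_1<\tau_2<1$. The constants $C_1,C_2,C_3$ below depend only on these radii. By Chebyshev's theorem, a monic polynomial of degree $k$ has modulus at least $(\ell/4)^k$ somewhere on any interval of length $\ell$. So some $x\in[\tau_1,\tau_2]$ satisfies

$$\min_{|\zeta|=x}|s(\zeta)|\ge\prod_j\big|x-|\zeta_j|\big|\ge\Big(\frac{\tau_2-\tau_1}4\Big)^k.$$

The maximum principle now gives $|g|\le e^{C_1k}$ on $|\zeta|\le\tau_1$. On that disc, $C_1k-\log|g|$ is harmonic and nonnegative, and its value at the origin is at most $C_1k$. Harnack's inequality yields $\big|\log|g|\big|\le C_2k$ on $|\zeta|\le\tau$.

Now set

$$\tilde p(\zeta)=\frac{g(0)}{g(\tau^2\zeta)},\qquad\tilde q(\zeta)=\tilde p(\zeta)e^{h(\tau^2\zeta)}=\tilde p(\zeta)+g(0)s(\tau^2\zeta).$$

Both functions equal one at the origin. On $|\zeta|\le1/\tau$, their moduli lie in $[e^{-C_3k},e^{C_3k}]$.

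Let $p,q$ be their Taylor polynomials of degree $n+d$. Then $q-p=g(0)s(\tau^2\zeta)$ has degree $k\le d+1$. By Cauchy's estimates, the truncation error on $\overline{\mathbb D}$ is at most $e^{C_3k}\tau^n/(1-\tau)$. For $n\ge C(d+1)$ with $C$ large, this is at most $e^{-C_3k}/2$. The pair $(p,q)$ is then admissible, and $q(1/r)/p(1/r)\ge e^{h(\tau^2/r)}/3$. Since $k\ge d$, the lemma follows. ∎

*Proof of Proposition 1.* Let $\Gamma_{n,d}$ be the supremum of $q(1/r)/p(1/r)$ over admissible pairs.

*Property 2.* Each of $p,q$ is a product of $n+d$ factors $1-z_j\zeta$ with $|z_j|<1$. This gives the upper bound. For the lower bound, take $p=(1-\tau\zeta)^{d+1}$ and $q=(1+\tau\zeta)^{d+1}$, and let $\tau\uparrow1$. In particular, $1<\Gamma_{n,d}<\infty$.

*The threshold.* If $(p,q)$ is admissible, so is $(p(\tau\zeta),q(\tau\zeta))$ for $0\le\tau\le1$. By continuity, every ratio in $[1,\Gamma_{n,d})$ is attained. Co-stabilizability is an open condition on $m$, so by Lemma 2 the supremum is not attained. Lemma 2 now gives the stated equivalence.

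*Property 1.* Increasing $n$ enlarges the set of admissible pairs, which gives monotonicity. For $d=0$, $q-p$ is a multiple of $\zeta$. So either $q=p$, or $f=q/p$ satisfies the hypothesis of Lemma 3. The Taylor coefficients of $\Lambda$ are nonnegative, and therefore $f(1/r)\le\Lambda(1/r)$.

For the converse, fix $\tau\in(0,1)$ and put

$$\tilde p(\zeta)=\frac{16\tau\zeta}{\Lambda(\tau\zeta)-1},\qquad\tilde q(\zeta)=\tilde p(\zeta)\Lambda(\tau\zeta)=\tilde p(\zeta)+16\tau\zeta.$$

Both functions are holomorphic and zero-free on $|\zeta|<1/\tau$, and both equal one at the origin. Their Taylor polynomials of degree $n$ are admissible for large $n$, and their ratio at $1/r$ tends to $\Lambda(\tau/r)$. Let $\tau\uparrow1$.

*Property 3.* For an admissible pair, let $h=\log(q/p)$ with $h(0)=0$. Then $h(\zeta)\in2\pi i\mathbb Z$ exactly when $q(\zeta)=p(\zeta)$. Either $h\equiv0$, or this happens at no more than $d+1$ points. Thus $h\in\mathcal H_{d+1}$, whatever the value of $n$.

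Lemma 4(b) at $x=1/r$ gives the upper bound for large $d$, and Lemma 4(a) covers the remaining $d$. The lower bound is Lemma 5 with $\tau$ close to one. ∎

### B. Proof of Proposition 2

*Lower bound.* Let $\mathbb P_i$ be the law of the trajectory under system $i$. As in [1, Proposition 2], the chain rule for the Kullback–Leibler divergence gives

$$\operatorname{KL}(\mathbb P_1,\mathbb P_2)=\sum_{t<N}\frac{m^2\,\mathbb E_1[u_t^2]}{2\sigma_w^2}\le\frac{Nm^2\sigma_u^2}{2\sigma_w^2}.$$

Consider the event that the returned controller stabilizes system 1. It has probability at least $1-\delta$ under $\mathbb P_1$. It has probability at most $\delta$ under $\mathbb P_2$, since no controller with memory $d$ stabilizes both systems. By data processing, the divergence is at least $(1-2\delta)\log\frac{1-\delta}\delta$. Hence $N\ge S_\delta/m^2$.

*Upper bound.* We identify the system and return a static gain that stabilizes it. Fix $\delta'\in(0,\delta)$ and $\theta\in(0,1]$, and put $a=\log\frac{1-\delta'}{\delta'}$. With the input $u_t=\theta\sigma_w/m$, the statistic

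$$Y=\frac{(\mathbf B_2-\mathbf B_1)^\top(\mathbf x_{t+1}-\mathbf A\mathbf x_t-\mathbf B_1u_t)}{m\sigma_w}$$

is $\mathcal N(0,1)$ under system 1 and $\mathcal N(\theta,1)$ under system 2. Successive values $Y_1,Y_2,\dots$ are independent. The log-likelihood ratio is $W_j=Z_1+\dots+Z_j$, where $Z_j=\theta Y_j-\theta^2/2$.

Stop at the first $\nu$ with $|W_\nu|\ge a$, and choose system 2 if $W_\nu>0$. The walk under one system is the reflection of the walk under the other. So $\nu$ has the same law under both, and its mean is finite.

The likelihood ratio at time $\nu$ is $e^{W_\nu}$. Together with the reflection symmetry, this shows that the decision is wrong with probability $1/(1+e^x)$ given $|W_\nu|=x$. The error probability is therefore at most $\delta'$.

Put $\psi(x)=x\tanh(x/2)$ and $\mathcal E=\theta^2\mathbb E[\nu]/2$. Wald's identity and the same conditioning give

$$\mathcal E=\mathbb E_2[W_\nu]=\mathbb E[\psi(|W_\nu|)].$$

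The function $\psi$ is $2$-Lipschitz, and $0\le|W_\nu|-a\le|Z_\nu|$. Moreover,

$$\mathbb E[Z_\nu^4]\le\mathbb E\sum_{j\le\nu}Z_j^4\le5\theta^4\,\mathbb E[\nu]=10\theta^2\mathcal E.$$

Thus $\mathcal E\le\psi(a)+2(10\theta^2\mathcal E)^{1/4}$, which implies

$$\limsup_{\theta\to0}\mathcal E\le\psi(a)=(1-2\delta')\log\frac{1-\delta'}{\delta'}.$$

Choose $\delta'$ close to $\delta$, and then $\theta$ small, so that $\mathcal E\le(1+\eta)(1-2\delta)\log\frac{1-\delta}\delta$. Choose $T$ with $\mathbb P(\nu>T)\le\delta-\delta'$, and cut the test off after $T$ steps. Its error probability is now at most $\delta$. All these choices depend only on $\delta$ and $\eta$.

It remains to meet Assumption 1 at each time. Start the test at an independent, uniformly random time in $\{0,\dots,N-T\}$, and use zero input outside the test. Under either system,

$$\mathbb E[u_t^2]\le\frac{\theta^2\sigma_w^2}{m^2}\cdot\frac{\mathbb E[\nu]}{N-T+1}\le\frac{(1+\eta)S_\delta\,\sigma_u^2}{m^2(N-T+1)}.$$

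So $N=T-1+\lceil(1+\eta)S_\delta/m^2\rceil$ suffices. ∎

### C. Proof of Theorem 1

Let $m^\star=\epsilon_n(\Gamma_{n,d}-1)$. Pairs with $m<m^\star$ need no samples, and Proposition 2 applies to every $m\ge m^\star$. Since $\epsilon_n=r(v/r)^n$, for every $\eta'>0$ we obtain

$$\frac{S_\delta\,(r/v)^{2n}}{r^2(\Gamma_{n,d}-1)^2}\le N_{n,d}(\delta)\le(1+\eta')\frac{S_\delta\,(r/v)^{2n}}{r^2(\Gamma_{n,d}-1)^2}+T(\delta,\eta').$$

For $d=0$, Property 1 gives (6). The left side tends to infinity with $n$ and $\eta'$ is arbitrary, so the ratio in (6) tends to one.

For general $d$, Property 2 gives

$$(1-e^{-a_r})\Gamma_{n,d}\le\Gamma_{n,d}-1\le\Gamma_{n,d}.$$

Take $\eta'=1$. Property 3 then gives (7) and (8), and Property 2 gives the version with $a_r$. ∎

### D. Proof of Theorem 2

We work in the real algebra $\mathcal R=\mathbb R[z]/(\chi_u)$. Its elements are identified with polynomials of degree less than $\kappa$, and $\equiv$ denotes equality in $\mathcal R$. All constants depend only on $\chi_u$.

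Stabilizability makes $(\mathbf A_u,\mathbf g_1)$ controllable. Hence there is a unique $\gamma\in\mathcal R$ with $\mathbf g_2=\gamma(\mathbf A_u)\mathbf g_1$, and the constraint in (9) reads $e^\phi\equiv\gamma$.

Write $\mathbf J(z)=\operatorname{adj}(z\mathbf I-\mathbf A_u)$ and $\chi_s=\det(z\mathbf I-\mathbf A_s)$, with $\chi_s=1$ if there are no stable modes. Splitting $\mathbf M=(\mathbf M_u,\mathbf M_s)$ in (11) gives

$$\Delta_i=\chi_s\,(D\chi_u-\mathbf M_u\mathbf J\mathbf g_i)-\chi_u\,\mathbf M_s\operatorname{adj}(z\mathbf I-\mathbf A_s)\mathbf g_s,\qquad i=1,2. \tag{13}$$

Since $\mathbf J\mathbf A_u\equiv z\mathbf J$, we have

$$\mathbf J\mathbf g_2\equiv\gamma\,\mathbf J\mathbf g_1,\qquad\text{and hence}\qquad\Delta_2\equiv\gamma\,\Delta_1. \tag{14}$$

*Lower bound.* Suppose that a controller with memory $d$ makes both $\Delta_i$ stable. Then $f(\zeta)=\Delta_2(1/\zeta)/\Delta_1(1/\zeta)$ is holomorphic and zero-free on $\mathbb D$, with $f(0)=1$. By (13),

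$$\Delta_2-\Delta_1=-\chi_s\cdot\mathbf M_u\mathbf J(\mathbf g_2-\mathbf g_1).$$

The factor $\chi_s$ has no root outside the unit disc, and the other factor has degree at most $d+\kappa-1$. So $f$ is constant, or it equals one at no more than $d+\kappa$ points of $\mathbb D$, including the origin. Therefore

$$h=\log f=\sum_{j\ge1}h_j\zeta^j\in\mathcal H_{d+\kappa}.$$

Multiplication by $z^{-1}$ on $\mathcal R$ has spectral radius less than one. Hence $\|z^{-j}\|_1\le C_1\tau_0^j$ in $\mathcal R$ for some $\tau_0<1$. Fix $\tau\in(\tau_0,1)$. Lemma 4(a) and Cauchy's estimates give $|h_j|\le C_\tau(d+\kappa)\tau^{-j}$.

It follows that $\phi=\sum_jh_jz^{-j}$ converges in $\mathcal R$, with $\|\phi\|_1\le C(d+\kappa)$. By the holomorphic functional calculus and (14),

$$e^\phi\equiv f(z^{-1})\equiv\Delta_2\Delta_1^{-1}\equiv\gamma.$$

Thus $L\le C(d+\kappa)$.

*Upper bound.* Let $e^\phi\equiv\gamma$. Since $\mathbf g_1\ne\mathbf g_2$, we have $\phi\ne0$. By continuity, there is $c_0>0$ such that the element $z^\kappa(e^\alpha-1)$ of $\mathcal R$ has norm less than one whenever $\|\alpha\|_1\le c_0$. Put

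$$j=\lceil\|\phi\|_1/c_0\rceil,\qquad d=\kappa(j-1)\le\kappa\|\phi\|_1/c_0.$$

Let $Q$ be the monic polynomial of degree $\kappa$ with $Q\equiv z^\kappa e^{\phi/j}$. The absolute values of its lower coefficients sum to less than one, so $Q$ is stable. Also, $Q^j\equiv z^{d+\kappa}\gamma$.

Choose a deadbeat gain $\mathbf K$ for $(\mathbf A_u,\mathbf g_1)$, so that $\chi_u-\mathbf K\mathbf J\mathbf g_1=z^\kappa$. By (14), the monic polynomial $Q_0=\chi_u-\mathbf K\mathbf J\mathbf g_2$ satisfies $Q_0\equiv z^\kappa\gamma$. Hence

$$Q^j-z^dQ_0=R\,\chi_u$$

for a real polynomial $R$ of degree at most $d-1$, with $R=0$ when $d=0$.

Take a row vector $\mathbf c$ with $\mathbf c(\mathbf g_2-\mathbf g_1)=1$, and set

$$D=z^d-(\mathbf c\mathbf g_1)R,\qquad\mathbf M_u=z^d\mathbf K-R\,\mathbf c(z\mathbf I-\mathbf A_u),\qquad\mathbf M_s=\mathbf 0.$$

By Lemma 1, this defines a controller with memory $d$. Substituting into (13) gives

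$$\Delta_i=\chi_s\big[z^d(\chi_u-\mathbf K\mathbf J\mathbf g_i)+R\,\chi_u\,\mathbf c(\mathbf g_i-\mathbf g_1)\big].$$

So $\Delta_1=\chi_sz^{d+\kappa}$ and $\Delta_2=\chi_sQ^j$, and both are stable. Taking the infimum over $\phi$ gives $d^\star\le\kappa L/c_0$. ∎

### E. Proof of Theorem 3

Let $\mathbf A'$ be the modified matrix. Its unstable subspace is $\operatorname{span}(\mathbf e_1,\mathbf e_2)$, and $\chi_u=(z-r)^2$. The row $(0,1,v/r,\dots,(v/r)^{n-2})$ is a left eigenvector for $r$, so it annihilates the stable subspace.

The unstable component $\mathbf g_1$ of $\mathbf B(0)$ therefore has $\mathbf e_2$-coordinate $v^{n-1}/r^{n-2}\neq0$, and so does $\mathbf g_2=\mathbf g_1+m\mathbf e_1$. Both vectors are cyclic for the unstable block, so Assumption 2 holds. Furthermore, $(\mathbf A'-r\mathbf I)\mathbf g_1=r\epsilon_n\mathbf e_1$, which gives

$$\gamma=1+\frac{m}{r\epsilon_n}(z-r).$$

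For real $\alpha,\beta$, we have $e^{\alpha+\beta(z-r)}\equiv e^\alpha(1+\beta(z-r))$. The only real logarithm of $\gamma$ is thus $m(z-r)/(r\epsilon_n)$, and

$$L=\frac{(1+r)\,m}{r\,\epsilon_n}<\infty.$$

By Theorem 2, every pair $\mathcal P'_m$ is co-stabilizable. Memory $d$ suffices if $CL<d+1$, and it fails if $L>C(d+2)$. Hence there are $0<c_1<c_2$, depending only on $r$, such that:

- every pair with $m<c_1(d+1)\epsilon_n$ is co-stabilizable with memory $d$;
- no pair with $m\ge c_2(d+1)\epsilon_n$ is co-stabilizable with memory $d$.

Proposition 2 with $\eta=1$, together with the fact that sample sizes are integers, now gives

$$\max\Big\{1,\frac{S_\delta}{c_2^2(d+1)^2\epsilon_n^2}\Big\}\le N'_{n,d}(\delta)\le\frac{2S_\delta}{c_1^2(d+1)^2\epsilon_n^2}+T(\delta,1).$$

Substituting $\epsilon_n=r(v/r)^n$ completes the proof. ∎
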